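# On the global convergence of damped averaging block Kaczmarz methods for nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaging block nonlinear Kaczmarz method replaces the pseudoinverse of a greedily selected block by an average of projections. We ask whether small stepsizes make it globally convergent when the Jacobian is uniformly nonsingular, as they do for the Newton, Landweber and pseudoinverse block methods. The answer is negative for every greedy parameter $0<\theta<1$ and every number of equations $m\ge3$. With $p=\theta(m-2)$, the critical condition number for global convergence is $8/p+O(1)$ as $p\to0$ and $1+(2+o(1))/\sqrt{\ln p}$ as $p\to\infty$. A threshold that is never allowed to increase restores global linear convergence for every condition number, without a tangential cone condition.

**Keywords.** Nonlinear Kaczmarz method, averaging block, greedy selection, global convergence.

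## 1 Introduction

We are concerned with the square system
$$F(x)=0,\qquad F=(F_1,\dots,F_m)^T:\mathbb R^m\to\mathbb R^m. \tag{1.1}$$
The nonlinear Kaczmarz method [12] solves (1.1) by projecting onto one linearized equation at a time. The maximum residual block method [15] treats together all equations in
$$\mathcal I_k=\{i:\ F_i(x^k)^2\ge\theta\|F(x^k)\|_\infty^2\}, \tag{1.2}$$
using the pseudoinverse of the corresponding rows of the Jacobian. Xiao and Yin [13] replaced the pseudoinverse by a weighted average of single projections, as in the linear method of Necoara [10]. Closely related pseudoinverse-free methods are due to Lv, Bao, Xing and Li [9], and momentum variants are studied in [3, 8].

The convergence theory in these papers rests on the componentwise tangential cone condition. Gao and Chen [4] showed that this condition forces the level sets of every $F_i$ to be flat. Their own analysis of single-row methods uses convexity of the $F_i$, and the analysis of sketched Newton methods in [14] uses star-convexity.

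Classical methods need no such structure. If $F'$ is Lipschitz continuous and $F'$ and its inverse are bounded, then the Newton and Landweber methods converge from every point once they are sufficiently damped. The same holds for the pseudoinverse block method (Remark 3.1). It is natural to ask whether this property survives the passage from the pseudoinverse to the average. To our knowledge the question has not been considered.

In this paper we show that it does not survive. For $0<\theta<1$ and $m\ge3$ there are smooth diffeomorphisms on which the averaging method stays away from the solution for all sufficiently small stepsizes. This cannot happen at $\theta=0$ or $\theta=1$. We determine, with sharp constants in both asymptotic regimes, the condition number at which the failure begins. We then remove the failure by a change in the threshold that costs nothing.

Section 2 defines the methods and states the main result. Section 3 proves the convergence theorems, Section 4 constructs the matching counterexamples, and Section 5 concludes.

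## 2 The damped averaging block nonlinear Kaczmarz methods

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $[m]=\{1,\dots,m\}$ and $r^k=F(x^k)$. The vector $r_{\mathcal I}$ is obtained from $r$ by setting the entries outside $\mathcal I$ to zero, and $F'_{\mathcal I}$ consists of the rows of $F'$ indexed by $\mathcal I$. For $\theta\in[0,1]$ let
$$\tau(r)=\theta\|r\|_\infty^2,\qquad \mathcal I(r)=\{i:r_i^2\ge\tau(r)\},\qquad h(r)=r_{\mathcal I(r)}.$$
With weights proportional to $\|\nabla F_i\|^2$, as in [13], the averaging block nonlinear Kaczmarz (ABNK) method reads
$$x^{k+1}=x^k-\lambda_kF'(x^k)^Th(r^k). \tag{2.1}$$
The constant and the adaptive stepsize of [13] are, with a relaxation parameter $\alpha>0$,
$$\lambda_k=\frac{\alpha}{\|F'_{\mathcal I_k}(x^k)\|^2}\qquad\text{and}\qquad\lambda_k=\frac{\alpha\|h(r^k)\|^2}{\|F'(x^k)^Th(r^k)\|^2}. \tag{2.2}$$
The choice $\theta=0$ gives the Landweber direction. Up to ties, $\theta=1$ gives the single-row maximum residual method. The existing theory is based on the following estimate.

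**Theorem 2.1** ([13, Lemmas 3.3 and 3.4]). *Suppose that $F(x_*)=0$ and that, for some $\eta<1/2$ and all $i,x,y$,*
$$|F_i(x)-F_i(y)-\nabla F_i(x)^T(x-y)|\le\eta|F_i(x)-F_i(y)|. \tag{2.3}$$
*Then, for any block $\mathcal I_k$, both stepsizes with $0<\alpha<2(1-\eta)$ give*
$$\|x^{k+1}-x_*\|^2\le\|x^k-x_*\|^2-\alpha(2-2\eta-\alpha)\frac{\|r^k_{\mathcal I_k}\|^2}{\|F'_{\mathcal I_k}(x^k)\|^2}.$$

We replace (2.3) by the classical hypothesis.

**Definition 2.1.** A $C^1$ map $F$ is *$\kappa$-regular* if $F'$ has a Lipschitz constant $L>0$ and, for some $\sigma>0$, the singular values of $F'(x)$ lie in $[\sigma,\kappa\sigma]$ for all $x\in\mathbb R^m$.

By Hadamard's theorem [11, 5.3.10], such a map is a diffeomorphism of $\mathbb R^m$. It therefore has a unique zero $x_*$, and
$$\sigma\|x-y\|\le\|F(x)-F(y)\|\le\kappa\sigma\|x-y\|. \tag{2.4}$$
Both stepsizes (2.2) lie in $[\alpha/(m\kappa^2\sigma^2),\alpha/\sigma^2]$, also if the Frobenius norm is used in the first. The next definition thus covers all of them for small $\alpha$.

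**Definition 2.2.** The method *converges under damping* on $F$ if for every $x^0$ there is $\bar\lambda>0$ such that $x^k\to x_*$ whenever $0<\lambda_k\le\bar\lambda$ and $\sum_k\lambda_k=\infty$.

It is *trapped* if there are $\bar\lambda>0$ and a compact set $U\not\ni x_*$ with nonempty interior that is mapped into itself by every step with $0<\lambda_k\le\bar\lambda$.

The *critical condition number* $\kappa_*=\kappa_*(m,\theta)$ is the supremum of all $\kappa$ such that (2.1) converges under damping on every $\kappa$-regular map of $\mathbb R^m$.

**Theorem 2.2.** *If $m\le2$ or $\theta\in\{0,1\}$, then $\kappa_*=\infty$. Otherwise put $p=\theta(m-2)$. Then*
$$1<\kappa_*\le\frac8p\Big(1+\frac p2\Big)^{3/2},$$
*and, uniformly in $m\ge3$ and $\theta\in(0,1)$,*
$$\kappa_*=\frac8p+O(1)\quad(p\to0),\qquad\qquad\kappa_*=1+\frac{2+o(1)}{\sqrt{\ln p}}\quad(p\to\infty).$$
*The upper bounds come from $C^\infty$ maps that equal the identity outside a compact set and on which the method is trapped.*

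For instance, three equations and condition number $23$ suffice for a trap when $\theta=1/2$.

The cause is the motion of the threshold. For a fixed threshold $\tau$, the vector $F'(x)^TF(x)_{\mathcal I}$ is a subgradient of $\frac12\sum_i\max\{F_i(x)^2,\tau\}$, and this function grows when $\tau$ is raised. This suggests the following modification.

**Algorithm 1** (ABNK with a nonincreasing threshold).

*Input:* $F$, $x^0$ and $\theta\in[0,1)$. Set $\tau_{-1}=\infty$. For $k=0,1,\dots$:

1. Compute $r^k=F(x^k)$ and $\tau_k=\min\{\tau_{k-1},\theta\|r^k\|_\infty^2\}$.
2. Select $\mathcal I_k=\{i:(r_i^k)^2\ge\tau_k\}$.
3. Set $x^{k+1}=x^k-\lambda_kF'(x^k)^Tr^k_{\mathcal I_k}$.

**Remark 2.1.** Algorithm 1 coincides with (2.1) as long as $\|r^k\|_\infty$ does not increase. Its block always contains the block (1.2), and Theorem 2.1 still applies to it.

## 3 Convergence analysis

We begin with a local estimate and a criterion for convergence under damping.

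**Lemma 3.1.** *Let $F$ be $\kappa$-regular and $\mathcal B=\{x:L\sqrt m\,\|x-x_*\|<\sigma\}$. If $x^k\in\mathcal B$ and $\lambda_k\le1/(2\kappa^2\sigma^2)$, then (2.1) gives*
$$\|x^{k+1}-x_*\|^2\le\Big(1-\frac{\lambda_k\sigma^2}{2m}\Big)\|x^k-x_*\|^2.$$

*Proof.* Put $e=x^k-x_*$ and $h=h(r^k)$. By (2.4), $\|h\|\ge\sigma\|e\|/\sqrt m\ge L\|e\|^2$. Hence $\|r^k-F'(x^k)e\|\le\|h\|/2$. Since $\langle h,r^k\rangle=\|h\|^2$, it follows that $\langle F'(x^k)^Th,e\rangle\ge\|h\|^2/2$. Therefore
$$\|x^{k+1}-x_*\|^2\le\|e\|^2-\lambda_k\|h\|^2+\lambda_k^2\kappa^2\sigma^2\|h\|^2\le\|e\|^2-\tfrac12\lambda_k\|h\|^2,$$
and the lower bound on $\|h\|$ finishes the proof. ∎

To handle ties, call $\mathcal I$ *admissible* for $r$ if it contains the index of an entry of largest modulus, $r_i^2\ge\tau(r)$ on $\mathcal I$, and $r_i^2\le\tau(r)$ off $\mathcal I$. Let $\mathcal H(r)$ be the convex hull of the vectors $r_{\mathcal I}$ with $\mathcal I$ admissible.

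The map $\mathcal H$ has closed graph and compact convex values, and $h(r)\in\mathcal H(r)$. Every $h\in\mathcal H(r)$ satisfies $\langle h,r\rangle\ge\|r\|_\infty^2$, so $\|r\|/m\le\|h\|\le\|r\|$. Moreover
$$h_i=\chi_ir_i,\qquad\chi_i\in[0,1],\qquad\chi_i=1\ \text{ if }r_i^2>\tau(r),\qquad\chi_i=0\ \text{ if }r_i^2<\tau(r). \tag{3.1}$$

**Lemma 3.2.** *Let $V$ be positive, locally Lipschitz and positively homogeneous of degree one on $\mathbb R^m\setminus\{0\}$. Let $v_0>0$ and $0\le\varphi<\pi/2$. Suppose that along every Lipschitz curve $r(t)\neq0$, for almost every $t$ and every $h\in\mathcal H(r(t))$, there is a vector $v$ with*
$$\tfrac{d}{dt}V(r(t))=\langle v,\dot r(t)\rangle,\qquad\|v\|\ge v_0,\qquad\angle(v,h)\le\varphi. \tag{3.2}$$
*Then $\kappa_*\ge\cot(\varphi/2)$.*

*Proof.* Let $F$ be $\kappa$-regular with $\kappa<\cot(\varphi/2)$. Write $\kappa=\tan(\pi/4+\beta/2)$, so that $\beta+\varphi<\pi/2$ and $\cos\beta=2\kappa/(1+\kappa^2)$. The matrix $G=F'F'^T$ satisfies $\langle Gh-\sigma^2h,\kappa^2\sigma^2h-Gh\rangle\ge0$. This gives the Kantorovich-type bound
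$$(1+\kappa^2)\sigma^2\langle h,Gh\rangle\ge\|Gh\|^2+\kappa^2\sigma^4\|h\|^2\ge2\kappa\sigma^2\|h\|\|Gh\|,$$
that is, $\angle(h,Gh)\le\beta$.

Consider the differential inclusion
$$\dot x\in-F'(x)^T\mathcal H(F(x)),\qquad x(0)=x^0. \tag{3.3}$$
Along a solution with $r=F(x)\ne0$ we have $\dot r=-Gh$ for some $h\in\mathcal H(r)$, almost everywhere. Hence
$$\tfrac{d}{dt}V(r)\le-v_0\sigma^2\cos(\beta+\varphi)\|h\|\le-cV(r),$$
where $c>0$ does not depend on the solution. So there is a time $t_1$ before which every solution of (3.3) enters the open ball $\mathcal B$.

Suppose that there are runs of (2.1) from $x^0$, with $\sum_k\lambda_k=\infty$ and $\sup_k\lambda_k$ tending to zero, that never enter $\mathcal B$. Interpolate each run linearly, with time steps $\lambda_k$. Since
$$\|F'(x)^Th(F(x))\|\le\kappa^2\sigma^2\|x-x_*\|,$$
Gronwall's inequality shows that the interpolants are uniformly Lipschitz on $[0,t_1]$. A subsequence converges uniformly, and its limit avoids $\mathcal B$.

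The right side of (3.3) is upper semicontinuous with compact convex values. For such inclusions, a uniform limit of uniformly Lipschitz Euler polygons with vanishing steps is a solution [1, Section 1.4]. This contradicts the choice of $t_1$. Thus every sufficiently damped run enters $\mathcal B$, and Lemma 3.1 applies. ∎

If $V$ is a norm, the first two conditions in (3.2) hold for every subgradient $v\in\partial V(r(t))$. Indeed, $s\mapsto V(r(s))-\langle v,r(s)\rangle$ is minimal at $s=t$, and $\langle v,r(t)\rangle=V(r(t))$.

### 3.1 The method with the greedy threshold

**Theorem 3.1.**

(i) *If $m\le2$ or $\theta\in\{0,1\}$, then $\kappa_*=\infty$.*

(ii) *If $0<\theta<1$ and $D=\big(6+\frac14\ln\max\{1,\theta m\}\big)^{1/2}$, then $\kappa_*\ge\sqrt{(D+1)/(D-1)}$.*

(iii) *If $0<p=\theta(m-2)\le1/36$, then $\kappa_*\ge8/p-4$.*

*Proof.* (i) Put $c_{\mathcal I}=1+\theta(|\mathcal I|-1)$ and consider the norm
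$$V(r)=\max_{\mathcal I\ne\emptyset}\|r_{\mathcal I}\|/\sqrt{c_{\mathcal I}}.$$
It equals $\|r\|$ for $\theta=0$ or $m=1$, $\|r\|_\infty$ for $\theta=1$, and $\max\{\|r\|_\infty,\|r\|/\sqrt{1+\theta}\}$ for $m=2$. In each case every admissible $\mathcal I$ attains the maximum, so $r_{\mathcal I}/(c_{\mathcal I}V(r))\in\partial V(r)$. Every $h\in\mathcal H(r)$ is therefore a positive multiple of a subgradient, and Lemma 3.2 applies with $\varphi=0$.

(ii) Let $K=\min\{m,\lceil1/\theta\rceil\}$ and $w_i=\sqrt i-\sqrt{i-1}$. Let $r_{(1)}\ge\dots\ge r_{(m)}$ be the ordered moduli of the entries of $r$. Since $w_i$ decreases,
$$V(r)=\Big(2\sum_{i\le K}r_{(i)}^2\Big)^{1/2}+\sum_{i=1}^mw_{\max\{i,K\}}\,r_{(i)}$$
is a norm. Fix $r\neq0$ and $h\in\mathcal H(r)$. By (3.1), after a signed permutation both vectors are nonnegative and nonincreasing, with $h_1=r_1$. Then
$$v=\sqrt2\,\frac{r_{[K]}}{\|r_{[K]}\|}+\big(w_{\max\{i,K\}}\big)_{i=1}^m\in\partial V(r).$$
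Because $(K-1)\theta<1$, we have
$$\|r_{[K]}\|^2\le\|h_{[K]}\|^2+(K-1)\theta r_1^2\le2\|h_{[K]}\|^2.$$
Also $\langle r_{[K]},h\rangle\ge\|h_{[K]}\|^2$, and for $i\ge2$ monotonicity of $h$ gives
$$\|h_{[i]}\|-\|h_{[i-1]}\|=\frac{h_i^2}{\|h_{[i]}\|+\|h_{[i-1]}\|}\le w_ih_i.$$
Consequently
$$\langle v,h\rangle\ge\|h_{[K]}\|+\sum_{i>K}w_ih_i\ge\|h\|.$$
On the other hand, $\sqrt Kw_K\le1$, and $w_i^2=\big(\int_{i-1}^i\frac{ds}{2\sqrt s}\big)^2\le\frac14\ln\frac i{i-1}$ for $i\ge2$. Hence
$$\|v\|^2\le(\sqrt2+1)^2+\tfrac14\ln(m/K)\le D^2.$$
Lemma 3.2 with $\cos\varphi=1/D$ gives the claim.

(iii) Here $m\ge3$ and $\theta\le p$. Define $V$ by
$$V(r)^2=\sum_i\big(r_i^2-\tau(r)\big)_++\frac{m+2}2\,\tau(r).$$
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, along a Lipschitz curve and for almost every $t$, we have $\dot\tau=2\theta r_j\dot r_j$ for each index $j$ of largest modulus. Likewise $\frac d{dt}(r_i^2-\tau)_+=\chi_i\frac d{dt}(r_i^2-\tau)$ for all $\chi_i$ as in (3.1). Thus the identity in (3.2) holds with
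$$v=\frac{h+c\,r_je_j}{V(r)},\qquad c=\theta\Big(\frac{m+2}2-s\Big),\qquad s=\sum_i\chi_i\in[1,m].$$
As $c\ge-p/2$ and $h_j=r_j$, the norm $\|v\|$ is bounded below. With $\xi=\|h-r_je_j\|/|r_j|$,
$$\tan\angle(v,h)=\frac{|c|\,\xi}{1+c+\xi^2}.$$

If $s\ge2$, then $|c|\le p/2$, and this quotient is at most
$$\frac{|c|}{2\sqrt{1+c}}\le\frac p{4\sqrt{1-p/2}}.$$
If $s<2$, then $j$ is the only index strictly above the threshold, so $\xi^2\le\theta\le p$. In this case $0<c\le3p/2$, and the quotient is at most $\frac32p^{3/2}\le p/4$.

Lemma 3.2 with $\tan\varphi=p/(4\sqrt{1-p/2})$ yields $\kappa_*\ge\cot(\varphi/2)\ge2\cot\varphi\ge8/p-4$. ∎

**Remark 3.1.** The damped pseudoinverse method
$$x^{k+1}=x^k-\alpha F'_{\mathcal I_k}(x^k)^\dagger F_{\mathcal I_k}(x^k)$$
with the same block (1.2) and $\theta<1$ has no restriction on $\kappa$. Put $M=\|r^k\|_\infty$. The step has length at most $\alpha\sqrt mM/\sigma$. Up to an error of at most $Lm\alpha^2M^2/(2\sigma^2)$, the new residuals are bounded by $(1-\alpha)M$ inside the block and by $(\sqrt\theta+\alpha\kappa\sqrt m)M$ outside it. For small $\alpha$, depending on $\|r^0\|_\infty$, every step therefore contracts $M$ by the factor $1-\alpha/2$. The restriction in Theorem 2.2 is caused by averaging.

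### 3.2 The method with the nonincreasing threshold

The next proof uses the Moreau envelope as a potential, following Davis and Drusvyatskiy [2].

**Theorem 3.2.** *Let $F$ be $\kappa$-regular, $0\le\theta<1$ and $R=\sqrt{2m}\,\|F(x^0)\|_\infty$. If the stepsizes in Algorithm 1 satisfy*
$$0<|\mathcal I_k|\,\lambda_k\le\frac{1-\sqrt\theta}{4\kappa^2(\kappa^2\sigma^2+LR)}, \tag{3.4}$$
*then for all $k\ge0$,*
$$\|F(x^k)\|^2\le R^2\prod_{l<k}\Big(1-\frac{(1-\sqrt\theta)\sigma^2\lambda_l}{4m}\Big).$$
*In particular, both stepsizes (2.2), formed with the block of Algorithm 1, give linear convergence from any $x^0$ when $\alpha$ is small enough.*

*Proof.* Put $\mu=(\kappa^2\sigma^2+LR)^{-1}$ and
$$f_k(y)=\frac12\sum_i\max\{F_i(y)^2,\tau_k\},\qquad E_k=\min_y\Big\{f_k(y)+\frac{\|y-x^k\|^2}{2\mu}\Big\}.$$
Let $y$ attain the minimum. By (2.4) and $\tau_k\le\|r^k\|_\infty^2$,
$$\|r^k\|^2\le2\|F(y)\|^2+2\kappa^2\sigma^2\|y-x^k\|^2\le4E_k\le4f_k(x^k)\le2m\|r^k\|_\infty^2. \tag{3.5}$$
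In particular $4E_0\le R^2$. Assume inductively that $E_k\le E_0$, so that $\|r^k\|\le R$.

Let $h=r^k_{\mathcal I_k}$ and $g=F'(x^k)^Th$. The vector $h$ is a subgradient at $r^k$ of the convex function $\frac12\sum_i\max\{r_i^2,\tau_k\}$. Since $L\|h\|\le1/\mu$,
$$f_k(y)\ge f_k(x^k)+\langle h,F(y)-r^k\rangle\ge f_k(x^k)+\langle g,y-x^k\rangle-\frac{\|y-x^k\|^2}{2\mu}.$$
Thus $\langle g,y-x^k\rangle\le E_k-f_k(x^k)$. The threshold does not increase, so $f_{k+1}\le f_k$. Testing the minimum that defines $E_{k+1}$ at $y$ gives
$$E_{k+1}\le E_k-\frac{\lambda_k}\mu\big(f_k(x^k)-E_k\big)+\frac{\lambda_k^2}{2\mu}\|g\|^2. \tag{3.6}$$

Let $|r^k_j|=M=\|r^k\|_\infty$, and set
$$t=\tfrac12\mu\sigma^2(1-\sqrt\theta),\qquad z=F^{-1}(r^k-tr_j^ke_j).$$
Since $\mu\sigma^2\le1$, we have $(1-t)^2M^2\ge\theta M^2\ge\tau_k$. Also $\|z-x^k\|\le tM/\sigma$. Testing the minimum that defines $E_k$ at $z$ gives
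$$f_k(x^k)-E_k\ge\Big(t-\frac{t^2}2-\frac{t^2}{2\mu\sigma^2}\Big)M^2\ge\frac t2M^2.$$
By (3.4), $\lambda_k\|g\|^2\le\lambda_k\kappa^2\sigma^2|\mathcal I_k|M^2\le tM^2/2$. Hence (3.6) and (3.5) yield
$$E_{k+1}\le E_k-\frac{\lambda_kt}{4\mu}M^2\le\Big(1-\frac{(1-\sqrt\theta)\sigma^2\lambda_k}{4m}\Big)E_k.$$
This closes the induction, and (3.5) gives the stated bound. ∎

## 4 Counterexamples

We first construct closed curves in residual space along which the selected residual always appears to decrease, and then realize them as traps for a diffeomorphism. Curves of this kind are known in consumer theory as Ville cycles, where they obstruct the existence of a utility function [7]. The definition and lemma below apply to any selection rule $r\mapsto\mathcal I(r)$, with $h(r)=r_{\mathcal I(r)}$.

**Definition 4.1.** A closed Lipschitz curve $\gamma$ is a *descending loop of angle* $\beta_0<\pi/2$ if there is $\delta>0$ such that, for almost every $t$ and all $r$ with $\|r-\gamma(t)\|\le\delta$, the vectors $\dot\gamma(t)$ and $h(r)$ are nonzero and
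$$\angle(\dot\gamma(t),-h(r))\le\beta_0.$$

**Lemma 4.1.** *Let $m\ge3$, and suppose that there is a descending loop of angle $\beta_0$. For every $\beta\in(\beta_0,\pi/2)$ there is a $C^\infty$ map $F$ on which (2.1) is trapped. It is $\tan(\pi/4+\beta/2)$-regular, equals the identity outside a compact set, and satisfies $\|F'(x)-\mathrm{Id}\|\le\beta$ for all $x$. In particular,*
$$\kappa_*\le\tan(\pi/4+\beta_0/2).$$

*Proof.* Fix $\beta_0<\beta_1<\beta_2<\beta$.

*Smoothing.* For each $r$, the vectors within angle $\beta_0$ of $-h(r)$ form a pointed convex cone. A sufficiently fine mollification of $\gamma$ is therefore a smooth descending loop with nonvanishing derivative and radius $\delta/2$. Since $m\ge3$, embeddings are $C^1$-dense among smooth closed curves [6, Chapter 2]. After decreasing $\delta$, we may thus assume that $\gamma$ is smooth and embedded and has angle $\beta_1$. It does not pass through $0$.

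*The map.* For $x$ near $\gamma$, let $P(x)$ be the nearest point of $\gamma$ and $u$ the oriented unit tangent there. Write $x=P(x)+d\,\nu$, where $d=d(x)$ is the distance to $\gamma$ and $\nu\perp u$ is a unit vector.

Choose a smooth $\psi_0:\mathbb R\to[0,\beta_2]$ that vanishes outside $(1,4)$ and equals $\beta_2$ on $[2,3]$. For small $\varepsilon>0$, put $\psi=\psi_0(\varepsilon\ln(\varepsilon/d))$ and
$$F(x)=P(x)+d\,(\nu\cos\psi-u\sin\psi)\qquad\text{for }0<d<\varepsilon,$$
with $F(x)=x$ elsewhere. The angle $\psi$ vanishes near $d=0$ and near $d=\varepsilon$, so $F$ is smooth. Also $F(0)=0$.

We have $P'=uu^T+O(d)$, $\nabla d=\nu$ and $d\,|\partial\psi/\partial d|=O(\varepsilon)$, and the derivative of $u$ is bounded. Hence, uniformly for $0<d<\varepsilon$,
$$F'(x)=uu^T+\cos\psi\,(\mathrm{Id}-uu^T)-\sin\psi\,u\nu^T+O(\varepsilon). \tag{4.1}$$
On the plane with basis $u,\nu$, the leading term is
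$$\begin{pmatrix}1&-\sin\psi\\0&\cos\psi\end{pmatrix},$$
with singular values $\sqrt{1\pm\sin\psi}$. On the orthogonal complement it is multiplication by $\cos\psi$. So its singular values all lie between $\sqrt{1-\sin\beta_2}$ and $\sqrt{1+\sin\beta_2}$, whose ratio is $\tan(\pi/4+\beta_2/2)$. Its distance from the identity is $2\sin(\psi/2)\le\beta_2$. The stated bounds on $F'$ follow for small $\varepsilon$.

*The trap.* Let $d_0=\varepsilon e^{-2/\varepsilon}$ and $U=\{x:d(x)\le d_0\}$. For $\varepsilon$ small, $0\notin U$.

On the shell $d_0/2\le d\le d_0$ we have $\psi=\beta_2$ and $\|F(x)-P(x)\|=d\le\delta$. There $h=h(F(x))$ satisfies
$$-\langle u,h\rangle\ge\|h\|\cos\beta_1,\qquad|\langle\nu,h\rangle|\le\|h\|\sin\beta_1.$$
By (4.1), the vector $g=F'(x)^Th$ satisfies
$$\langle\nabla d,g\rangle=\langle F'(x)\nu,h\rangle\ge\big(\sin(\beta_2-\beta_1)-O(\varepsilon)\big)\|h\|\ge c\|h\|,$$
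with $c>0$ once $\varepsilon$ is fixed small enough.

Choose $\bar\lambda$ so that all steps from $U$ are shorter than $d_0/4$. Points with $d\le d_0/2$ then remain in $U$. The Hessian of $d$ is bounded on $d_0/4\le d\le2d_0$, so on the shell
$$d(x-\lambda g)\le d(x)-c\lambda\|h\|+C\lambda^2\|h\|^2.$$
Since $h$ is bounded on $U$, the right side is at most $d(x)$ after a further reduction of $\bar\lambda$. Thus $U$ is invariant. ∎

In Sections 4.1 and 4.2, let $m\ge3$, $0<\theta<1$ and $q=\sqrt\theta$.

### 4.1 A loop with four edges

**Theorem 4.1.** *With $p=\theta(m-2)$, we have $\kappa_*\le\frac8p(1+\frac p2)^{3/2}$.*

*Proof.* Fix $\rho\in(q,1)$ and put
$$\bar r=(1,\rho,q,\dots,q),\qquad u=\Big(1,-\frac{1+p/2}\rho,q,\dots,q\Big),\qquad n=(0,0,1,\dots,1).$$
Near $\bar r$ the block contains $1$ and $2$, and it contains $i\ge3$ exactly when $r_i-qr_1\ge0$. These linear forms vanish at $\bar r$ and $u$, and equal $1$ at $n$.

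Let $\gamma$ be the closed polygon with vertices $\bar r+\varepsilon y$, where $y$ runs through
$$-u-\varepsilon^2n,\qquad u-\varepsilon^2n,\qquad u-\varepsilon\bar r+\varepsilon^2n,\qquad-u+\varepsilon\bar r+\varepsilon^2n,$$
and take $\delta=\varepsilon^3/4$. As $\varepsilon\to0$, the directions of the four edges tend to those of $u,-\bar r,-u,-\bar r$.

Within distance $\delta$ of the first edge the block is $\{1,2\}$. Within distance $\delta$ of the third it is $[m]$. Moreover
$$\langle u,-\bar r_{\{1,2\}}\rangle=\langle-u,-\bar r\rangle=p/2.$$
On these two edges, the cosine of the angle in Definition 4.1 is therefore at least $p/(2\|u\|\|\bar r\|)-o(1)$. On the other two edges the block contains $\{1,2\}$, so the cosine is at least $\|\bar r_{\{1,2\}}\|/\|\bar r\|-o(1)$.

As $\rho\to1$,
$$\|\bar r\|^2\to2+p,\qquad\|u\|^2\to2+2p+p^2/4\le(2+p)^2/2.$$
The limits of the two cosine bounds are thus at least $\frac p4(1+\frac p2)^{-3/2}$ and $(1+\frac p2)^{-1/2}$, and the first of these is the smaller. Lemma 4.1 and the inequality $\tan(\pi/4+\beta_0/2)\le2/\cos\beta_0$ complete the proof. ∎

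### 4.2 A nearly straight descent in high dimension

The next loop raises the threshold quickly and lowers it slowly. While the threshold falls, a small sideways motion restores all the residuals.

**Theorem 4.2.** *As $\ell=\ln(\theta m)\to\infty$, there are descending loops of angle*
$$\beta_0=2\ell^{-1/2}+O(\ell^{-3/2}\ln\ell),$$
*with an absolute implied constant.*

*Proof.* Put $a=1/\ell$ and $K=\lceil\ell^5/\theta\rceil$. For large $\ell$ we have $a\le1/2$ and $2\le K<m$. Let
$$b_i=\max\{i,K\}^{-1/2},\qquad N(z)=\#\{i\in[m]:b_i\ge z\}\quad(0\le z\le b_1),\qquad S=\int_0^{b_1}\sqrt{N(z)}\,dz.$$
Then $N(z)\ge K$ and $z\sqrt{N(z)}\le1$. Furthermore,
$$\|b\|^2=1+\sum_{i=K+1}^m\frac1i=\ell+O(\ln\ell),\qquad S=\sum_ib_i(\sqrt i-\sqrt{i-1})\ge\max\Big\{1,\frac{\|b\|^2}2\Big\}. \tag{4.2}$$

*The curve.* For parameters $z,A,B$, define $y\in\mathbb R^m$ by
$$y_1=\frac{(A+B)z}q,\qquad y_i=Ab_i+B\min\{b_i,z\}+\mathbf 1_{\{i\le K\}}\quad(i\ge2).$$
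On the first arc, $z$ increases from $0$ to $b_1$ with $A=2$ and $B=-a$. On the second arc, $z$ decreases from $b_1$ to $0$ with
$$B=1,\qquad A=2-\frac{1+a}S\int_0^z\sqrt{N(s)}\,ds.$$
At $z=0$ the point $y$ depends only on $A$, which is $2$ on both arcs. At $z=b_1$ it depends only on $A+B$, which is $2-a$ on both arcs. So the two arcs form a closed curve. Along it, $A$ and $A+B$ lie in $[1/2,3]$.

Let $\gamma=\bar r+\varepsilon y$, where $\bar r=(1/q,1,\dots,1)$ and $\varepsilon$ is small.

*The blocks.* Near $\gamma$, all entries are positive and the first is the largest. An index $i\ge2$ is then selected exactly when $r_i\ge qr_1$. On the curve, $\gamma_i-q\gamma_1=\varepsilon(y_i-qy_1)$, and
$$y_i-qy_1=\mathbf 1_{\{i\le K\}}+\begin{cases}A(b_i-z),&b_i\ge z,\\(A+B)(b_i-z),&b_i<z.\end{cases}$$
The numbers $b_K>\dots>b_m$ are distinct. With $N=N(z)$, this expression is therefore positive for $2\le i\le N-1$ and negative for $i\ge N+2$, with a margin that is uniform along the curve.

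For small $\delta$, every block selected within distance $\delta$ of the point consequently lies between $[N-1]$ and $[N+1]$. Let $\mathbf 1_N$ be the indicator vector of $[N]$. If $\varepsilon$ and $\delta$ are so small that $\|r-\bar r\|\le1$, then
$$\|h(r)-\mathbf 1_N\|\le3/q. \tag{4.3}$$

*The angles.* Parametrize both arcs so that $|\dot z|=1$. On the first arc, $\dot y_1=(2-a)/q$ and $\dot y_i=-a\mathbf 1_{\{i\le N\}}$ for $i\ge2$. Hence
$$\|\dot y+a\mathbf 1_N\|\le2/q. \tag{4.4}$$
On the second arc, $\dot A=(1+a)\sqrt N/S$ and $\dot y_i=\dot Ab_i-\mathbf 1_{\{i\le N\}}$ for $i\ge2$. Also $|\dot y_1|=|\dot Az-A-1|/q\le3/q$. By (4.2),
$$\|\dot y+\mathbf 1_N\|\le\frac{2(1+a)}{\|b\|}\sqrt N+\frac4q. \tag{4.5}$$

If $\|v-w\|<\|w\|$, then $\angle(v,w)\le\arcsin(\|v-w\|/\|w\|)$. We have $\|\mathbf 1_N\|=\sqrt N$ and $q\sqrt N\ge\ell^{5/2}$. The angles corresponding to (4.3), (4.4) and (4.5) are therefore at most
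$$O(\ell^{-5/2}),\qquad O(\ell^{-3/2}),\qquad2\ell^{-1/2}+O(\ell^{-3/2}\ln\ell),$$
respectively. The triangle inequality for angles proves the theorem. ∎

*Proof of Theorem 2.2.* Theorem 3.1(i) gives the cases with $\kappa_*=\infty$. Theorems 3.1(ii) and 4.1 give the general bounds, and Theorems 3.1(iii) and 4.1 give the asymptotics as $p\to0$.

As $p\to\infty$, we have $p\le\theta m\le p+2$. Theorem 3.1(ii) gives $\kappa_*\ge1+1/D$ with $D\sim\frac12\sqrt{\ln p}$. Theorem 4.2 and Lemma 4.1 give $\kappa_*\le1+\beta_0+O(\beta_0^2)$ with $\beta_0\sim2/\sqrt{\ln p}$. ∎

**Remark 4.1.** If $\|F'-\mathrm{Id}\|\le\beta<1$, then for all $x,y$,
$$\|F(x)-F(y)-F'(x)(x-y)\|\le\frac{2\beta}{1-\beta}\|F(x)-F(y)\|.$$
This is the usual normwise tangential cone condition, under which the Landweber iteration converges when the constant is below $1/2$ [5]. By Theorem 4.2, for every $\theta\in(0,1)$ and every $\eta>0$, ABNK is trapped on some system that satisfies it globally with constant $\eta$. So (2.3) cannot be replaced in Theorem 2.1 by the normwise condition with any constant independent of $m$.

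**Remark 4.2.** On a trapped system, no continuous merit function has the ABNK direction as a descent direction at every $x\ne x_*$. At a minimizer of that function over $U$, no small step can decrease it.

### 4.3 Other greedy rules

The obstruction is not confined to (1.2).

**Theorem 4.3.** *Let $s$ be a $C^1$ function with $s(\bar r)=0$. Suppose that near $\bar r$ a rule selects $\mathcal I$ where $s<0$, selects $\mathcal J$ where $s>0$, and selects one of them where $s=0$. If $\bar r_{\mathcal I}$, $\bar r_{\mathcal J}$ and $\nabla s(\bar r)$ are linearly independent, then (2.1) with this rule is trapped on some $\kappa$-regular $C^\infty$ map.*

*Proof.* Independence implies $m\ge3$. Choose $u,v,n$ whose inner products with these three vectors are $(-1,1,0)$, $(-1,-1,0)$ and $(0,0,1)$, respectively. Consider the closed polygon with vertices $\bar r+\varepsilon y$, where $y$ runs through
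$$-2u-n,\qquad2u-n,\qquad2u+v+n,\qquad-2u-v+n.$$
For small $\varepsilon$, the first edge lies in $\{s<0\}$, and its direction $4u$ has negative inner product with $\bar r_{\mathcal I}$. The third edge lies in $\{s>0\}$, and its direction $-4u-2v$ has negative inner product with $\bar r_{\mathcal J}$. The other two directions, $v\pm2n$, have negative inner product with both vectors. The polygon is thus a descending loop, and Lemma 4.1 applies. ∎

For example, the NGABK method of [9] selects the indices with $r_i^2\ge\frac12(\|r\|_\infty^2+\|r\|^2/m)$. For $m\ge3$, take
$$\bar r=(1,\rho,\tfrac12,0,\dots,0),\qquad\rho^2=\frac{m+5/4}{2m-1}\in(\tfrac12,1),\qquad s=r_2^2-\tfrac12\big(r_1^2+\|r\|^2/m\big).$$
The two blocks are $\{1\}$ and $\{1,2\}$, and the third entry of $\nabla s(\bar r)$ is nonzero. Damped NGABK can therefore be trapped as well.

## 5 Conclusions

Replacing the pseudoinverse of a greedy block by an average of projections loses global convergence under damping, already for three equations. Convergence is guaranteed below a critical condition number, which behaves like $8/p$ for small $p=\theta(m-2)$ and like $1+2/\sqrt{\ln p}$ for large $p$. A nonincreasing threshold removes the restriction and gives an explicit global linear rate.

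The counterexamples concern small stepsizes, and a long step may leave a trap. For intermediate $p$ we have only upper and lower bounds on $\kappa_*$, and its exact value remains open.
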